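# A Short Proof of the Embedding of Simple P-log in $\mathrm{LP^{MLN}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Wang translated simple P-log, a fragment of P-log, into weighted rules under the stable model semantics, and showed that the translation preserves probabilities. We give a short proof of this theorem from the definitions, with no splitting theorem and no loop formulas. It covers every finite simple P-log program whose probability measure and translation are defined, with the usual convention that a constant has at most one value in a possible world. Cycles, observations, actions and zero probabilities are allowed.

## 1 Introduction

The language $\mathrm{LP^{MLN}}$ (Lee and Wang 2016) attaches weights in the style of Markov Logic (Richardson and Domingos 2006) to the rules of an answer set program. Lee and Wang compare it with several formalisms. The comparison culminates in their Theorem 5, which embeds a fragment of P-log (Baral, Gelfond, and Rushton 2009), called simple P-log, in $\mathrm{LP^{MLN}}$. That theorem is the subject of this paper.

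The translation adds auxiliary random constants, which we call *switches*, and rules that copy the value of a switch to a constant of the original program. The difficulty is that these rules might create stable models that do not come from possible worlds. The original proof excludes this by a case analysis of loop formulas, and obtains the converse from the splitting theorem. It takes five lemmas and a corollary, on top of earlier results about multi-valued probabilistic programs.

We use one observation instead: *a copying rule never derives anything new.* Whenever it fires, the original program already forces the constant to take some value, and a model has only one value to offer. So the copying rules merely test whether the switches agree with a possible world. A direct comparison of reducts then describes all stable models, and the theorem follows by summing a product.

We assume only what the original statement presupposes: constants are single-valued, some possible world has positive weight, and the probabilities declared for each switch form a distribution. The original argument passes through a proposition that requires all these probabilities to be positive, although the theorem does not. Our proof includes the zero case.

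Sections 2 and 3 recall the two semantics, and Section 4 states the theorem. Section 5 treats the reduction of tight programs to Markov Logic, which Lee and Wang combine with the embedding for computation. The proofs are in the appendix and rely on no outside result.

## 2 Review: Stable Model Semantics

Signatures and programs are finite and ground; a program with variables stands for its ground instance. An interpretation is a set of atoms. A *rule* has the form
$$\mathit{Head}\leftarrow \mathit{Pos},\ \mathit{Neg},$$
where $\mathit{Head}$ is a disjunction of atoms, the *positive body* $\mathit{Pos}$ is a conjunction of atoms, and $\mathit{Neg}$ is a formula whose atoms all occur under negation. A rule with an empty head is a *constraint*.

The *reduct* $\Gamma^I$ of a program $\Gamma$ contains $\mathit{Head}\leftarrow\mathit{Pos}$ for each rule with $I\models\mathit{Neg}$. We call $I$ a *stable model* of $\Gamma$ if it is a minimal model of $\Gamma^I$ (Gelfond and Lifschitz 1988). We use three standard facts.

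- **(F1)** Each atom $a$ of a stable model $I$ occurs in the head of a rule whose body is true in $I$. Otherwise $I\setminus\{a\}$ would satisfy $\Gamma^I$.
- **(F2)** Constraints satisfied by $I$ do not affect whether $I$ is stable, since every subset of $I$ satisfies their reduct.
- **(F3)** If every $\mathit{Neg}$ is a conjunction of literals $\mathit{not}\ a$, then stable models $I\subseteq J$ are equal. Indeed, $\Gamma^J\subseteq\Gamma^I$, so $I$ satisfies $\Gamma^J$.

## 3 Review: Language $\mathrm{LP^{MLN}}$

An $\mathrm{LP^{MLN}}$ program $\Gamma$ is a finite set of weighted rules. A *soft* rule has a real weight, and a *hard* rule has the weight $\alpha$. Let $\Gamma_I$ be the set of rules satisfied by $I$.

The weight of $I$ is the exponential of the total weight of $\Gamma_I$ if $I$ is a stable model of $\Gamma_I$, and is $0$ otherwise. The probability $P_\Gamma(I)$ is the limit of the normalized weight as $\alpha\to\infty$. The probability of a formula is the sum of the probabilities of its models.

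Let $\mathrm{SM}'[\Gamma]$ consist of those $I$ that are stable models of $\Gamma_I$ and satisfy all hard rules. For such $I$, let $w(I)$ be the exponential of the total weight of the soft rules in $\Gamma_I$. For all other $I$, let $w(I)=0$. If there are $h$ hard rules, the weight of $I$ divided by $e^{h\alpha}$ tends to $w(I)$. Hence
$$P_\Gamma(I)=\frac{w(I)}{\sum_J w(J)}\qquad\text{if }\mathrm{SM}'[\Gamma]\neq\emptyset. \tag{1}$$

## 4 Simple P-log and $\mathrm{LP^{MLN}}$

The definitions in this section are those of Lee and Wang, in condensed notation.

### 4.1 Review: Simple P-log

**Syntax.** The signature $\sigma$ consists of atoms $c{=}v$, where $c$ is a constant and $v$ belongs to its finite domain $\mathit{Dom}(c)$. A *simple P-log program* $\Pi$ consists of:

- a set $R$ of normal rules over $\sigma$, each with an atom as head and a set of literals as body;
- *selection rules* $[r]\ \mathit{random}(c)\leftarrow B_r$, each with its own identifier $r$;
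- *pr-atoms* $pr_r(c{=}v\mid B)=p$, where $r$ is a selection rule for $c$ and $p\in[0,1]$;
- a set $\mathit{Obs}$ of facts $\mathit{Obs}(c{=}v)$ and a set $\mathit{Act}$ of facts $\mathit{Do}(c{=}v)$.

The body $B_r$ and the *condition* $B$ are sets of literals over $\sigma$.

**Semantics.** Let $\sigma'$ extend $\sigma$ by the atoms $\mathit{Obs}(c{=}v)$, $\mathit{Do}(c{=}v)$ and $\mathit{Intervene}(c)$. The program $\tau$ over $\sigma'$ contains $R$, $\mathit{Obs}$ and $\mathit{Act}$. For each selection rule $r$ for $c$, with $\mathit{Dom}(c)=\{v_1,\dots,v_n\}$, it contains
$$c{=}v_1;\dots;c{=}v_n\leftarrow B_r,\ \mathit{not}\ \mathit{Intervene}(c). \tag{2}$$
For each atom $c{=}v$ of $\sigma$, it contains the constraint $\leftarrow \mathit{Obs}(c{=}v),\ \mathit{not}\ c{=}v$ and the rules
$$c{=}v\leftarrow \mathit{Do}(c{=}v),\qquad \mathit{Intervene}(c)\leftarrow \mathit{Do}(c{=}v), \tag{3}$$
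$$\leftarrow c{=}v,\ c{=}v'\qquad(v'\neq v). \tag{4}$$

The *possible worlds* of $\Pi$ are the stable models of $\tau$. Call $c$ *fixed* if $\mathit{Act}$ contains some $\mathit{Do}(c{=}v)$. By (3) and (F1), every possible world $W$ satisfies
$$\mathit{Intervene}(c)\in W\iff c\text{ is fixed}\qquad\text{for all }c. \tag{5}$$

**Remark.** Lee and Wang leave (4) implicit in the multi-valued signature of $\tau$. It corresponds to rule (8) of Baral, Gelfond, and Rushton (2009). The theorem requires this reading. Without (4), the program with just the facts $c{=}1$ and $c{=}2$ would give $c{=}1$ probability $1$. Its translation, which contains (4) in any case, gives positive probability to $\{c{=}2\}$.

A selection rule $r$ is *applied* in $W$ if $W\models B_r$. A pr-atom of $r$ is *applied* if $r$ is applied and $W$ satisfies its condition. Simple P-log requires, for each possible world $W$ and constant $c$:

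- At most one selection rule for $c$ is applied. If there is one, we denote it by $r_{W,c}$ and write $c\in C(W)$.
- The applied pr-atoms for $c$ concern distinct values and have the same condition, denoted by $B_{W,c}$.

Let $Q$ be a set of pr-atoms for $c$ that concern distinct values. The function $d_Q$ on $\mathit{Dom}(c)$ gives each value mentioned in $Q$ its stated probability, and divides the remainder of $1$ equally among the other values. Thus $d_\emptyset$ is uniform.

For $c\in C(W)$, let $\mathit{PR}_W(c)$ be empty if $\mathit{Intervene}(c)\in W$, and otherwise the set of pr-atoms for $c$ applied in $W$. Define
$$\hat\mu(W)=\prod_{c\in C(W),\ c=v\,\in W} d_{\mathit{PR}_W(c)}(v),\qquad Z=\sum_W\hat\mu(W),\qquad \mu_\Pi(W)=\frac{\hat\mu(W)}{Z},$$
where $W$ ranges over possible worlds. For a proposition $A$, $P_\Pi(A)$ is the sum of $\mu_\Pi(W)$ over the possible worlds satisfying $A$.

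**Example 1.** A coin that may be biased is seen to land heads. Let $\mathit{Biased}$ have the values $\mathit{yes},\mathit{no}$, and let $\mathit{Coin}$ have the values $\mathit{heads},\mathit{tails}$.
$$\begin{array}{ll}[1]\ \mathit{random}(\mathit{Biased}) & \quad pr_2(\mathit{Coin}{=}\mathit{heads}\mid \mathit{Biased}{=}\mathit{yes})=\tfrac34\\ {[2]}\ \mathit{random}(\mathit{Coin}) & \quad \mathit{Obs}(\mathit{Coin}{=}\mathit{heads})\end{array}$$
There are two possible worlds. The biased one has $\hat\mu=\frac12\cdot\frac34=\frac38$, and the other has $\hat\mu=\frac14$.

### 4.2 Turning Simple P-log into $\mathrm{LP^{MLN}}$

Let $r$ be a selection rule for $c$. Let $\mathit{PR}_{B,r}(c)$ be empty if $c$ is fixed, and otherwise the set of pr-atoms of $r$ with condition $B$. For each such $r$, the translation introduces switches $s$ with domain $\mathit{Dom}(c)$ and probabilities $d_s$, as follows. Below, $v$ ranges over $\mathit{Dom}(c)$.

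For each $B$ with $\mathit{PR}_{B,r}(c)\ne\emptyset$, there is a switch $\mathit{pf}^c_{B,r}$ with probabilities $d_{\mathit{PR}_{B,r}(c)}$, and there are the rules
$$c{=}v\leftarrow B,\ B_r,\ \mathit{pf}^c_{B,r}{=}v,\ \mathit{not}\ \mathit{Intervene}(c), \tag{6}$$
$$\mathit{Assigned}_r\leftarrow B,\ B_r,\ \mathit{not}\ \mathit{Intervene}(c). \tag{7}$$
There is also a default switch $\mathit{pf}^c_{\Box,r}$ with probabilities $d_\emptyset$, and there are the rules
$$c{=}v\leftarrow B_r,\ \mathit{pf}^c_{\Box,r}{=}v,\ \mathit{not}\ \mathit{Assigned}_r. \tag{8}$$

Let $H$ consist of $\tau$, the rules (6)–(8), and constraints saying that each switch has exactly one value. The *translation* $T$, which Lee and Wang write as $\Pi^{\mathrm{LP^{MLN}}}$, contains the rules of $H$ as hard rules. For each switch atom $s{=}v$, it also contains:

- the soft fact $s{=}v$ with weight $\ln d_s(v)$, if $0<d_s(v)<1$;
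- the hard fact $s{=}v$, if $d_s(v)=1$;
- the hard constraint $\leftarrow s{=}v$, if $d_s(v)=0$.

We call $\Pi$ *well-defined* if $Z>0$ and each $d_s$ is defined and is a probability distribution. Lee and Wang require the first condition in the definition of $\mu_\Pi$, and the second in the syntax of probabilistic constant declarations. So this only says that both sides of their theorem have a meaning.

For a possible world $W$ and $c\in C(W)$, the *active switch* $s_W(c)$ is $\mathit{pf}^c_{B_{W,c},r_{W,c}}$ if $\mathit{PR}_W(c)\neq\emptyset$, and $\mathit{pf}^c_{\Box,r_{W,c}}$ otherwise. In the first case $c$ is not fixed, by (5), so $\mathit{PR}_{B_{W,c},r_{W,c}}(c)=\mathit{PR}_W(c)$ and the switch exists. In both cases its probabilities are $d_{\mathit{PR}_W(c)}$. Putting
$$G_W=\{\,s_W(c){=}v \mid c\in C(W),\ c{=}v\in W\,\},$$
we therefore have
$$\hat\mu(W)=\prod_{s=v\,\in G_W}d_s(v). \tag{9}$$

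A *total choice* $\theta$ is a set of switch atoms with exactly one atom for each switch. We also read it as a set of facts. For $W\subseteq\sigma'$, let $\mathit{Asg}(W)$ be the set of heads of the rules (7) whose bodies are true in $W$. The next proposition expresses that the copying rules (6) and (8) act only as tests.

**Proposition 1.** *Let $\Pi$ be a well-defined simple P-log program and $\theta$ a total choice. The stable models of $H\cup\theta$ are exactly the sets $W\cup\theta\cup\mathit{Asg}(W)$ such that $W$ is a possible world and $G_W\subseteq\theta$.*

**Theorem 1** (Lee and Wang 2016, Theorem 5). *Let $\Pi$ be a well-defined simple P-log program with translation $T$. For a possible world $W$, let $F_W$ be the conjunction of the atoms in $W\cup G_W$. Then*
$$\mu_\Pi(W)=P_T(F_W)\qquad\text{and}\qquad P_\Pi(A)=P_T(A)$$
*for every possible world $W$ and every proposition $A$ over $\sigma$.*

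**Example 1 continued.** In the biased world, $G_W$ sets the switch for $\mathit{Biased}$ to $\mathit{yes}$ and the conditional switch for $\mathit{Coin}$ to $\mathit{heads}$. The default switch for $\mathit{Coin}$ is free. So this world extends to two stable models, each with $w=\frac12\cdot\frac34\cdot\frac12$. Their weights add up to $\frac38$.

## 5 Relating $\mathrm{LP^{MLN}}$ to MLNs

To compute with a tight translation, Lee and Wang turn it into a Markov Logic Network (MLN). Theorem 1 does not depend on this step, but the step also has a direct proof.

An MLN is a finite set of weighted formulas. Its probabilities are defined as in Section 3, with the stability requirement dropped. Thus (1) holds for MLNs too, with the models of the hard formulas in place of $\mathrm{SM}'$.

An $\mathrm{LP^{MLN}}$ program $\Gamma$ is *tight* if the graph with edges from the head atoms of each rule to its positive body atoms is acyclic. A rule *supports* an atom $a$ in $I$ if its body is true in $I$ and $a$ is its only head atom in $I$. The MLN $\mathit{Comp}(\Gamma)$ consists of $\Gamma$ and, for each atom $a$, the hard formula saying that if $a$ is true then some rule of $\Gamma$ supports it.

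**Theorem 2** (Lee and Wang 2016, Theorem 3). *If $\Gamma$ is tight and $\mathrm{SM}'[\Gamma]\ne\emptyset$, then $\Gamma$ and $\mathit{Comp}(\Gamma)$ give every interpretation the same probability.*

## 6 Other Related Work

The translation and both theorems are due to Lee and Wang. Formula (1) is their Proposition 2. They also sum over the inactive switches, a device familiar from the distribution semantics (Sato 1995). Our contribution is the direct proof of Proposition 1, which replaces their uses of splitting (Ferraris et al. 2009) and loop formulas (Lin and Zhao 2004; Lee and Lifschitz 2003). We are not aware of an earlier proof of Theorem 1 that avoids these tools.

It is folklore that a rule acts as a constraint when its head is chosen elsewhere in the program. Eiter et al. (2004) study rule simplification in general. The minimality argument for Theorem 2 is the classical one for tight programs (Fages 1994; Erdem and Lifschitz 2003), and we claim no novelty for it.

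Lee and Yang (2017) embed full P-log in $\mathrm{LP^{MLN}}$ by a different translation, which uses weighted constraints in place of switches and treats the probabilities of fixed constants differently. Balai and Gelfond (2016) translate a subset of $\mathrm{LP^{MLN}}$ into P-log. Neither result concerns the translation $T$.

## 7 Conclusion

The translation of a well-defined simple P-log program keeps the possible worlds and adds independent switches. Each world prescribes the values of its active switches and leaves the others free. The probability that the switches meet this prescription is the world's unnormalized P-log probability, and the embedding theorem follows.

---

# Appendix

## A Proof of Proposition 1

**Lemma 1.** *Let $W\subseteq\sigma'$ satisfy (5), and let $K$ be a model of $\tau^W$. Suppose that $r$ is a selection rule for $c$, that $W\models B_r$, and that $K$ contains the positive literals of $B_r$. Then $K$ contains some atom $c{=}v$.*

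**Proof.** If $c$ is fixed, use its $\mathit{Do}$ fact and (3). Otherwise $\mathit{Intervene}(c)\notin W$, so (2) survives in $\tau^W$, and its positive body lies in $K$. ∎

**Proposition 1.** *Let $\Pi$ be a well-defined simple P-log program and $\theta$ a total choice. The stable models of $H\cup\theta$ are exactly the sets $W\cup\theta\cup\mathit{Asg}(W)$ such that $W$ is a possible world and $G_W\subseteq\theta$.*

**Proof.** By (F1), every stable model of $H\cup\theta$ has the form
$$I=W\cup\theta\cup\mathit{Asg}(W),$$
where $W\subseteq\sigma'$ satisfies (5). Possible worlds also satisfy (5). So it suffices to prove the following two claims for such $W$ and $I$.

**(a)** *If $I\models H$, then $I$ is a stable model of $H\cup\theta$ iff $W$ is a possible world.*

Here $I$ satisfies $(H\cup\theta)^I$ and $W$ satisfies $\tau^W=\tau^I$, so only minimality is at issue.

Suppose that $W$ is a possible world and that $J\subseteq I$ satisfies $(H\cup\theta)^I$. Then $J\cap\sigma'$ satisfies $\tau^W$, so it equals $W$. The facts $\theta$ and the rules (7) now force $J=I$.

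Conversely, suppose that $I$ is stable and that $K\subseteq W$ satisfies $\tau^W$. We show that $J=K\cup\theta\cup\mathit{Asg}(W)$ satisfies $(H\cup\theta)^I$, which gives $K=W$. Take a rule outside $\tau$ that survives in the reduct and whose positive body lies in $J$. Its body is true in $I$, so it is not a constraint, and its head is an atom of $I$. If that atom is outside $\sigma'$, it lies in $J$. Otherwise the rule is (6) or (8), with head $c{=}v\in W$ and with $B_r$ in its body. Lemma 1 gives an atom $c{=}v'\in K\subseteq W$, and $v'=v$ by (4). So the head again lies in $J$.

**(b)** *If $W$ is a possible world, then $I\models H$ iff $G_W\subseteq\theta$.*

Only the rules (6) and (8) can fail in $I$, and only when $c\in C(W)$ and $r=r_{W,c}$. The applied pr-atoms of this $r$ share one condition. Hence a rule (7) for $r$ has a true body precisely when $\mathit{PR}_W(c)\neq\emptyset$ and $B=B_{W,c}$. In particular, $\mathit{Assigned}_r\in I$ iff $\mathit{PR}_W(c)\ne\emptyset$.

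It follows that exactly one of the rules (6) and (8) for $r$ has a true body: the one containing the atom $s_W(c){=}v$ that belongs to $\theta$. This rule holds iff $c{=}v\in W$. By (4) and Lemma 1 with $K=W$, the world $W$ gives $c$ exactly one value. So $I\models H$ iff $\theta$ gives that value to $s_W(c)$ for every $c\in C(W)$, that is, iff $G_W\subseteq\theta$. ∎

## B Proof of Theorem 1

**Theorem 1.** *If $\Pi$ is a well-defined simple P-log program with translation $T$, then $\mu_\Pi(W)=P_T(F_W)$ for every possible world $W$, and $P_\Pi(A)=P_T(A)$ for every proposition $A$ over $\sigma$.*

**Proof.** For a total choice $\theta$, put $p(\theta)=\prod_{s=v\,\in\theta}d_s(v)$.

An interpretation $I$ satisfies the hard rules of $T$ iff $I\models H$ and its switch atoms form a total choice $\theta$ with $p(\theta)>0$. (The hard switch facts then hold because a value of probability $1$ is the only value of positive probability.) For such $I$, the program $T_I$ consists of $H\cup\theta$ and some constraints, and its soft weights add up to $\ln p(\theta)$.

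By (F2) and Proposition 1, $\mathrm{SM}'[T]$ therefore consists of the sets
$$I_{W,\theta}=W\cup\theta\cup\mathit{Asg}(W)\qquad(W\text{ a possible world},\ G_W\subseteq\theta,\ p(\theta)>0),$$
and $w(I_{W,\theta})=p(\theta)$.

The set $G_W$ has at most one atom for each switch, and each $d_s$ sums to $1$. Summing over the values of the switches not mentioned in $G_W$, and using (9), we get
$$\sum_{\theta\supseteq G_W}p(\theta)=\prod_{s=v\,\in G_W}d_s(v)=\hat\mu(W).$$
Hence $\sum_I w(I)=Z>0$. By (1), the sets $I_{W,\theta}$ with a given $W$ have total probability $\hat\mu(W)/Z=\mu_\Pi(W)$.

Now $I_{W,\theta}\models A$ iff $W\models A$, which gives $P_T(A)=P_\Pi(A)$. Finally, every $I_{W,\theta}$ satisfies $F_W$. If $I_{W',\theta}\models F_W$, then $W\subseteq W'$, so $W'=W$ by (F3). Thus $P_T(F_W)=\mu_\Pi(W)$. ∎

## C Proof of Theorem 2

**Theorem 2.** *If $\Gamma$ is tight and $\mathrm{SM}'[\Gamma]\ne\emptyset$, then $\Gamma$ and $\mathit{Comp}(\Gamma)$ give every interpretation the same probability.*

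**Proof.** We show that $I$ is a stable model of $\Gamma_I$ iff each $a\in I$ is supported in $I$ by a rule of $\Gamma$.

If $I$ is stable and $a\in I$, then $I\setminus\{a\}$ violates the reduct of some rule of $\Gamma_I$, and that rule supports $a$.

Conversely, suppose that all atoms of $I$ are supported, and let $J\subsetneq I$. By tightness, some $a\in I\setminus J$ has no edge into $I\setminus J$. A rule supporting $a$ belongs to $\Gamma_I$ and survives in the reduct. Its positive body lies in $J$, and its head is false in $J$. So $J$ violates the reduct, and $I$ is stable.

Thus $\mathrm{SM}'[\Gamma]$ is the set of models of the hard formulas of $\mathit{Comp}(\Gamma)$. The soft formulas are the same on both sides, so (1) gives the same probabilities. ∎
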